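# Rounds versus Bits in Distributed Sampling from Weakly Interacting Discrete Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Embarrassingly parallel GFlowNets sample from a product $R_1\cdots R_N$ of rewards held by different clients, using one message from each. We ask how long these messages must be, and what further rounds buy. We consider rewards on $\{\pm1\}^d$ with interaction strength $\theta$, a Dobrushin-type measure of how far the log-rewards are from additive.

Fix the number of clients $N\ge2$, the number of rounds $r$ and the total variation error, and let $\theta$ be polynomially small in $d$. If $\theta^{2r}d$ is below a constant, then $O(d\log d)$ bits per client suffice to draw a sample. If it is above a larger constant, the optimal worst-case cost is $\exp(\Theta(\theta^{2r-2}d))$ bits.

For constant $\theta\le1/4$, polynomial communication takes $\Theta(\log d)$ rounds. One round then takes $2^{\Omega(d)}$ bits, even when the local and global targets are exponentially close to distributions with independent coordinates. The lower bounds hold for all protocols, with unlimited computation.

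## I. Introduction

Many inference problems ask for a sample from $\pi\propto R_1\cdots R_N$, where only client $n$ knows the factor $R_n$. In parallel and federated Bayesian inference, $R_n$ is the subposterior of a data shard. *Embarrassingly parallel* methods (Neiswanger et al., 2014) let each client send one message and leave the rest to a server. Da Silva et al. (2024) brought this scheme to discrete spaces. In their EP-GFlowNet, the message is a GFlowNet trained on the local reward. They prove that aggregation is accurate when the local models are accurate uniformly over all trajectories.

Their goal is to communicate as little as possible, but the number of rounds does not determine the length of the messages. Imperfect local approximations can ruin the product (de Souza et al., 2022), and one might hope to repair this with better losses, architectures or aggregation rules. Is one short message enough, at least for targets that are easy to sample centrally? If not, how many rounds are needed, and can longer messages replace missing rounds?

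We answer these questions, in the worst case, for weakly interacting rewards on strings of length $d$. For example, take a fixed number of clients, constant error and interaction strength $\theta=d^{-1/7}$. The optimal cost of one sample is then:

| Rounds | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Bits per client | $e^{\Theta(d)}$ | $e^{\Theta(d^{5/7})}$ | $e^{\Theta(d^{3/7})}$ | $O(d\log d)$ |

The last entry comes from a fixed-point iteration of the Gibbs sampler, of the kind introduced by Liu and Yin (2022). The usual analysis waits until the iteration reproduces the exact chain, which would call for eight rounds here. We show that its output has nearly the right law after four.

Our **contributions** are:

1. We prove a lower bound for every $r$-round protocol. For constant $\theta$, it rules out all embarrassingly parallel methods with subexponential messages, even when small models approximate the local and global targets well.
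2. We give a protocol with near-linear communication and error about $\sqrt{rd}\,(2\theta)^r$, for $\theta\le1/4$. The proof is a second-moment comparison of two runs that share their output.
3. We give a protocol that trades bits for missing rounds. For fixed $r$ and polynomially small $\theta$, it attains the exponent of the lower bound up to a constant factor.

## II. Preliminaries

**Notation.** Let $\mathcal X=A^d$ for an alphabet $A$ of size $q\ge2$, with $d\ge2$. The string $x^{i\leftarrow a}$ is $x$ with its $i$-th letter replaced by $a$. Client $n$ holds $R_n:\mathcal X\to(0,\infty)$. We write $f_n=\log R_n$, $f=\sum_nf_n$, $\pi_n\propto e^{f_n}$ and $\pi\propto e^f$. A distribution is *factorized* if its coordinates are independent. For $g\in\mathbb R^A$, let $\operatorname{osc}(g)=\max g-\min g$. Total variation distance is $\mathrm{TV}$, and logarithms are natural.

**Generative flow networks.** A GFlowNet (Bengio et al., 2021) builds an object step by step, with a policy trained so that the result has probability proportional to a reward. In EP-GFlowNet, the server receives the local policies and trains a global one from them. We use only the fact that the server can then sample without further communication.

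**Interaction strength.** For $g:\mathcal X\to\mathbb R$, put $J_{ii}(g)=0$ and, for $i\ne j$,
$$
J_{ij}(g)=\max_{x,a,b}\big|g(x)-g(x^{i\leftarrow a})-g(x^{j\leftarrow b})+g(x^{i\leftarrow a,\,j\leftarrow b})\big|.
$$
An instance is *$\theta$-interacting* if

- every row of the symmetric matrix $J=\sum_nJ(f_n)$ sums to at most $\theta$, and
- changing one letter changes each $f_n$ by at most $d$.

The second condition only serves to bound the numbers transmitted. Interactions of every order are allowed. For an Ising log-reward $\sum_{i<j}W_{ij}x_ix_j$, we have $J_{ij}=4|W_{ij}|$. When $\theta<1$, the target satisfies Dobrushin's condition and the Gibbs sampler mixes in $O(\log d)$ sweeps (Appendix A.2).

**Problem statement.** In each round of a *protocol*, the server writes to the clients, who then reply simultaneously. Message lengths are fixed in advance. Computation is unlimited, shared randomness is free, and each client may inspect its entire reward. After the last round, the server outputs a point of $\mathcal X$.

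The *cost* is the largest total number of bits that a client sends and receives. The *error* is the supremum, over $\theta$-interacting instances, of the distance in $\mathrm{TV}$ between the law of the output and $\pi$. We study $B_r^\star$, the least cost of an $r$-round protocol with error at most $\varepsilon$. EP-GFlowNet with finitely encoded policies is a one-round protocol.

## III. Method

This section states the tradeoff and then the three bounds behind it. All proofs are in Appendix A.

**Theorem 1 (Rounds versus bits).** *Fix $N\ge2$, $r\ge1$, $\varepsilon\in(0,1)$ and $\gamma>0$, and let $\mathcal X=\{\pm1\}^d$. There are constants $c_1,c_2>0$ such that, for all large $d$ and all $0<\theta\le d^{-\gamma}$,*
$$
\begin{aligned}
\theta^{2r}d\le c_1&\quad\Longrightarrow\quad B_r^\star=O(d\log d),\\
\theta^{2r}d\ge c_2&\quad\Longrightarrow\quad \log B_r^\star=\Theta\big(\theta^{2r-2}d\big).
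\end{aligned}
$$
*All constants depend only on $N,r,\varepsilon,\gamma$.*

The transition is abrupt. Near $\theta=d^{-1/(2r)}$, multiplying $\theta$ by a constant raises the cost from near-linear to $e^{\Theta(d^{1/r})}$.

### III.1 A barrier for every protocol

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For $N\ge2$, $\theta\in(0,1]$ and $r\ge1$, every $r$-round protocol on $\{\pm1\}^d$ in which each client sends at most $B$ bits has error at least*
$$
1-6\exp\big(-c^r\theta^{2r}d\big)-2\sqrt B\,\exp\big(-c^r\theta^{2r-2}d\big).
$$

The hard instance has $r+1$ blocks of coordinates. Block $k$ leans slightly towards a codeword. That codeword selects an entry in one client's table, which gives the direction in which block $k+1$ leans. The tables alternate between two clients, so each round reveals one more codeword.

Weak interactions shrink the bias by a factor of order $\theta$ per block. For fixed $r$, block $k$ therefore encodes about $\theta^{2k-2}d$ bits. The last block is detectable when $\theta^{2r}d$ is large, and the smallest table has $e^{\Theta(\theta^{2r-2}d)}$ entries.

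**Corollary 3 (One round).** *Fix $\theta\in(0,1]$. There is $c_\theta>0$ such that the following holds for all large $d$. Every one-round protocol for two clients on $\{\pm1\}^d$ with cost at most $e^{c_\theta d}$ has error at least $1-e^{-c_\theta d}$ on some $\theta$-interacting instance. In that instance, each of $\pi_1$, $\pi_2$ and $\pi$ is within $e^{-c_\theta d}$ in $\mathrm{TV}$ of a factorized distribution.*

Each of these three distributions is thus approximated very well by a policy with $d$ parameters. Moreover, two rounds and $O(d)$ bits suffice for these instances. One round fails because a client cannot know which part of its tail the other client will make relevant. This is consistent with the guarantees of da Silva et al. (2024), which assume accuracy throughout the tails.

### III.2 The Picard–Gibbs protocol

Fix a starting state, a reference letter $a^\circ$ and a number $S$ of sweeps, and let $T=Sd$. Step $t$ of the Gibbs sampler updates coordinate $i(t)\equiv t\pmod d$. A *path* $y\in A^T$ lists the letters written. Its last $d$ letters form its *output*, and $y[t]$ denotes the state just before step $t$. The score vector at step $t$ is
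$$
h_t(y)=\Big(f\big(y[t]^{i(t)\leftarrow a}\big)-f\big(y[t]^{i(t)\leftarrow a^\circ}\big)\Big)_{a\in A}.
$$
It depends only on the letters $y_s$ with $t-d<s<t$, and it is a sum of one term per client.

The server draws vectors $G_1,\dots,G_T\in\mathbb R^A$ of independent standard Gumbel variables, and starts from a fixed path $y^0$. In round $k$, it broadcasts $y^{k-1}$, collects the clients' rounded contributions to all $T$ score vectors, and sets
$$
y^k_t=\arg\max\big(h_t(y^{k-1})+G_t\big),\qquad t=1,\dots,T.\tag{1}
$$
After $r$ rounds it returns the output of $y^r$.

**Theorem 4 (Near-linear communication).** *Let $\theta\le1/4$, $r\ge1$ and $\delta\in(0,1/2)$. With $S=2r$ and suitable rounding, the Picard–Gibbs protocol has cost $O\big(r^2dq\log(Ndr/\delta)\big)$ and error at most*
$$
\sqrt{rd}\,(2\theta)^r+\delta.
$$

A direct coupling bounds the expected number of wrong letters by $T\theta^r$. Theorem 4 replaces the linear dependence on $d$ by a square root, so it applies even when that bound is polynomially large. The reason is that an observer of the path cannot locate the wrong letters. The relevant quantity is the overlap between the errors of two runs that produce the same path, and it scales as $T\theta^{2r}$.

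**Corollary 5 (Constant interaction strength).** *Fix $N\ge2$, $\varepsilon\in(0,1)$ and $\theta\in(0,1/4]$. On $\{\pm1\}^d$, protocols with polynomial cost and error at most $\varepsilon$ need at least*
$$
(1-o(1))\frac{\log d}{2\log(C/\theta)}
$$
*rounds, where $C$ is an absolute constant. Cost $O(d\log^3d)$ is achievable with $(1+o(1))\frac{\log d}{2\log(1/(2\theta))}$ rounds.*

### III.3 Trading bits for rounds

With too few rounds, we generate many candidate paths and spend the last round on rejection sampling. The server cannot evaluate the marginal law of a candidate, so its weights must condition on the Gumbel noise. This conditioning exposes the wrong letters and can undo the gain of Theorem 4.

We recover the gain in round $r-1$, when the clients report scores on a whole Hamming ball of logarithmic radius. The server can then correct, at each step, the few wrong letters that strongly influence it. The remaining errors are individually weak and average out.

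**Theorem 6 (Matching upper bound).** *Let $0<\theta\le1/8$, $r\ge2$, $\varepsilon\in(0,1)$ and $S=\lceil\log(4d/\varepsilon)/\log(1/\theta)\rceil$. There is an $r$-round protocol with error at most $\varepsilon$ whose cost $B$ satisfies*
$$
\log B\le\frac C\varepsilon\Big(1+Sd\,(4\theta)^{2r-2}\Big)+C\log^2(NSdqr),
$$
*where $C$ is an absolute constant.*

## IV. Conclusions

For a fixed number of rounds and polynomially weak interactions, we located the point at which communication jumps from near-linear to stretched-exponential, and determined the exponent beyond it. Both are tight up to constant factors.

For one round, the jump occurs at $\theta\asymp d^{-1/2}$. Below it, the clients need only send factorized approximations, which is what (1) does when $r=1$. Above it, no model class or aggregation rule avoids exponential messages in the worst case.

These results have limits. The hard rewards are not posteriors of independent data from a well-specified model, where further structure may help. The upper bounds are costs per sample, and they do not leave the server with a reusable model. For constant $\theta$, our bounds differ by a constant factor in $\theta$, so the exact leading constant in Corollary 5 remains open.

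## Appendix A. Proofs

### A.1 Proof of Theorem 2

We begin with a simultaneous-message form of the standard pointer-chasing argument (Nisan and Wigderson, 1993; Yehudayoff, 2020).

**Lemma 7.** *Let $\mathcal C_1,\dots,\mathcal C_{r+1}$ be finite sets. Draw $v_1\in\mathcal C_1$ and maps $\Phi_k:\mathcal C_k\to\mathcal C_{k+1}$, $1\le k\le r$, independently and uniformly, and put $v_{k+1}=\Phi_k(v_k)$. Client 1 holds $v_1$ and the maps with even $k$. Client 2 holds those with odd $k$. If each sends at most $B$ bits over $r$ rounds, the server guesses $v_{r+1}$ with probability at most*
$$
\frac1{|\mathcal C_{r+1}|}+\sum_{k=1}^r\sqrt{B/|\mathcal C_k|}.
$$

*Proof.* Fix the protocol's coins, and let both clients see all messages from earlier rounds. The server's messages are then redundant. Let $H_k$ consist of $v_1,\dots,v_k$ and the messages of rounds $1,\dots,k$. Each value of $H_k$ imposes a separate condition on each client's input, so the inputs are independent given $H_k$. Put
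$$
\delta_k=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(v_{k+1}\mid H_k),\mathrm{Unif}\big),\qquad\text{so that }\delta_0=0.
$$

Let $Z$ be the message sent in round $k$ by the holder of $\Phi_k$. Given $H_{k-1}$, both $v_k$ and the other message of round $k$ are functions of the other client's input. Therefore
$$
\mathrm{Law}(\Phi_k\mid H_k)=\mathrm{Law}(\Phi_k\mid H_{k-1},Z),\qquad \mathrm{Law}(v_k\mid H_{k-1},Z)=\mathrm{Law}(v_k\mid H_{k-1}).
$$
Write $e(v)=\mathrm{TV}(\mathrm{Law}(\Phi_k(v)\mid H_{k-1},Z),\mathrm{Unif})\in[0,1]$. Then
$$
\delta_k=\mathbb E\,e(v_k)\le\delta_{k-1}+\frac1{|\mathcal C_k|}\sum_v\mathbb E\,e(v)\le\delta_{k-1}+\sqrt{\frac{I(\Phi_k;H_{k-1},Z)}{2|\mathcal C_k|}}.
$$
The last step uses Pinsker's and Jensen's inequalities and the independence of the entries of $\Phi_k$. Since $\Phi_k$ is independent of $v_1,\dots,v_{k-1}$, the mutual information is at most the entropy of the messages, hence at most $2B$. Finally, the guess is a function of $H_r$, so it succeeds with probability at most $1/|\mathcal C_{r+1}|+\delta_r$. ∎

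**Parameters.** Let $\beta=2^{11}$, and let $C_0\ge2^{16}$ be an absolute constant fixed below. Set $c=1/(256\beta C_0^2)$. We may assume $c^r\theta^{2r}d\ge1$, since otherwise the claimed bound is negative. In particular, $d\ge r+1$.

Let $\lambda$ be the largest power of $1/2$ not exceeding $\theta/C_0$, and let $b$ be the largest power of $2$ not exceeding $d/(r+1)$. Choose disjoint blocks $x_{(1)},\dots,x_{(r+1)}$ of $b$ coordinates each. The rewards ignore the other coordinates. Put
$$
m_k=\lambda^{k-1},\qquad b_k=\beta/m_k^2,\qquad \ell_k=b/b_k=bm_k^2/\beta.
$$
Our choice of $c$ gives
$$
\ell_{r+1}\ge8c^r\theta^{2r}d,\qquad \ell_r\ge16c^r\theta^{2r-2}d.\tag{2}
$$
Thus $b_k$ and $\ell_k$ are integers for $1\le k\le r+1$, and $\ell_k\ge\ell_{k+1}+16$ for $k\le r$. Divide block $k$ into $\ell_k$ *cells* of $b_k$ coordinates.

Choose a code $\mathcal C_k\subset\{\pm1\}^{\ell_k}$ with $\lceil e^{\ell_k/8}\rceil$ words and minimum distance at least $\ell_k/4$. A greedy choice works because, by Hoeffding's inequality, a ball of radius $\ell_k/4$ contains at most a fraction $e^{-\ell_k/8}$ of the cube. For $v\in\mathcal C_k$, let $\bar v\in\{\pm1\}^b$ repeat each letter of $v$ over its cell.

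**The rewards.** Fix three $C^2$ functions on $\mathbb R$ with bounded first and second derivatives:

- $\phi$ is odd, takes values in $[-1,1]$, and equals $1$ on $[1/2,\infty)$;
- $\psi$ takes values in $[0,1]$, vanishes on $(-\infty,3/4]$, and equals $1$ on $[7/8,\infty)$;
- $\sigma$ is odd, $\sigma(u)=u$ on $[0,1]$, and $0\le\sigma(u)\le\min(u,2)$ for $u\ge0$.

For $v\in\mathcal C_k$ with letters $v(j)$, and $x\in\mathbb R^d$, define
$$
O_k(v,x)=\frac1{\ell_k}\sum_{j=1}^{\ell_k}v(j)\,\phi\bigg(\frac1{m_kb_k}\sum_{i\in\text{cell }j\text{ of block }k}x_i\bigg).
$$
Distinct codewords agree in at most $3\ell_k/4$ places, so $O_k(v,x)+O_k(v',x)\le3/2$. Hence at every $x$, at most one word of $\mathcal C_k$ is *active*, meaning that $O_k(v,x)>3/4$.

Given the inputs of Lemma 7, let $F_0(x)=\langle\bar v_1,x_{(1)}\rangle$ and, for $1\le k\le r$,
$$
F_k(x)=b\,m_km_{k+1}\sum_{v\in\mathcal C_k}\psi\big(O_k(v,x)\big)\;\sigma\bigg(\frac{\langle\overline{\Phi_k(v)},x_{(k+1)}\rangle}{b\,m_k}\bigg).\tag{3}
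$$
Set $f_1=\sum_{k\text{ even}}F_k$ and $f_2=\sum_{k\text{ odd}}F_k$. Each of the two clients can compute its reward from its own input. Any other clients get $f_n=0$ and can be simulated by the server.

**Interaction strength.** Here $C$ denotes constants that depend only on $\phi,\psi,\sigma$. The first partial derivatives of $O_k$, and of the argument of $\sigma$ in (3), are at most $C/(bm_k)$ in absolute value. That argument is linear. Also, $|\partial_i\partial_jO_k|\le C/(bm_k^2b_k)$ if $i,j$ share a cell of block $k$, and this derivative vanishes otherwise.

Inactive terms of (3) vanish together with their first two derivatives, and the prefactor equals $\lambda bm_k^2$. So, for $k\ge1$ and $i,j$ in blocks $k$ and $k+1$,
$$
|\partial_iF_k|\le C\lambda,\qquad |\partial_i\partial_jF_k|\le\frac{C\lambda}b+\frac{C\lambda}{b_k}\,\mathbf 1[i,j\text{ share a cell of block }k].
$$
Since $J_{ij}(F_k)\le4\sup|\partial_i\partial_jF_k|$, the row sums of $J(F_k)$ are at most $C\lambda$. We have $J(F_0)=0$, and each coordinate enters at most two of the $F_k$. For large enough $C_0$, the row sums of $J$ are therefore at most $C_0\lambda\le\theta$. Likewise, one letter changes $f_n$ by at most $2+C_0\lambda\le d$. The instance is $\theta$-interacting.

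**The target follows the pointers.** Put $L_k=\langle\bar v_k,x_{(k)}\rangle$ and $m_0=1/\lambda$. Define
$$
\mathcal G_k=\big\{O_k(v_k,x)\ge7/8,\ \ |L_k|\le b\,m_{k-1}\big\},\qquad\mathcal G=\bigcap_{k=1}^{r+1}\mathcal G_k.
$$
The event $\mathcal G_k$ depends only on block $k$. Let $\nu\propto\exp(\sum_km_kL_k)$, which is factorized.

**Lemma 8.** *Both $\pi(\mathcal G^c)$ and $\mathrm{TV}(\pi,\nu)$ are at most $5e^{-2\ell_{r+1}}$.*

*Proof.* Fix $k$, and write $m=m_k$ and $\ell=\ell_k$. Under $\nu$, the products of the letters of $x_{(k)}$ with those of $\bar v_k$ are independent signs of mean $\tanh m\in[3m/4,m]$. Call a cell *bad* if its signs sum to less than $mb_k/2$. By Hoeffding's inequality, this has probability at most $e^{-\beta/32}=e^{-64}$.

More than $\ell/16$ cells are bad with probability at most $2^\ell e^{-4\ell}\le e^{-3\ell}$. Otherwise $O_k(v_k,x)\ge7/8$. Hoeffding's inequality also gives $\nu(|L_k|>bm_{k-1})\le2e^{-bm^2/2}\le e^{-3\ell}$. Thus
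$$
\nu(\mathcal G_k^c)\le2e^{-3\ell}.\tag{4}
$$

Now fix blocks $1,\dots,k-1$ so that $\mathcal G_{k-1}$ holds; there is no condition when $k=1$. Then $F_{k-1}$ equals
$$
U=b\,m_{k-1}m\,\sigma\big(L_k/(b\,m_{k-1})\big).
$$
We have $U=mL_k$ on $\mathcal G_k$, and $e^U\le e^{mL_k}+1$ everywhere. Let $\mathbb E_0$ denote uniform expectation, and put $\zeta=\mathbb E_0e^{mL_k}=\cosh^bm\ge e^{bm^2/3}\ge e^{3\ell}$. By (4),
$$
\mathbb E_0[e^U;\mathcal G_k^c]\le2e^{-3\ell}\zeta+1\le3e^{-3\ell}\zeta,\qquad\mathbb E_0[e^U;\mathcal G_k]\ge0.9\,\zeta.
$$

The later terms satisfy $\sum_{j\ge k}|F_j|\le2\lambda\beta\sum_{j\ge k}\ell_j\le\ell/2$. After averaging over the later blocks, the conditional law of block $k$ under $\pi$ is therefore proportional to $e^U$ times a factor in $[e^{-\ell/2},e^{\ell/2}]$. It gives $\mathcal G_k^c$ probability at most $3e^{-2\ell}/0.9\le4e^{-2\ell}$.

Summing over the first block that fails gives $\pi(\mathcal G^c)\le5e^{-2\ell_{r+1}}$, and (4) gives the same bound for $\nu(\mathcal G^c)$. On $\mathcal G$ we have $f=\sum_km_kL_k$, so $\pi(\cdot\mid\mathcal G)=\nu(\cdot\mid\mathcal G)$. Hence $\mathrm{TV}(\pi,\nu)\le\max\{\pi(\mathcal G^c),\nu(\mathcal G^c)\}$. ∎

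**Conclusion.** Run a protocol with error $\varepsilon$. Let the server guess the word of $\mathcal C_{r+1}$ that is active at its output, if there is one. By Lemma 8, the guess equals $v_{r+1}$ with probability at least $1-\varepsilon-5e^{-2\ell_{r+1}}$. Lemma 7 then gives
$$
\varepsilon\ge1-5e^{-2\ell_{r+1}}-e^{-\ell_{r+1}/8}-\sqrt B\sum_{k=1}^re^{-\ell_k/16}\ge1-6e^{-\ell_{r+1}/8}-2\sqrt B\,e^{-\ell_r/16}.
$$
Theorem 2 follows from (2). ∎

### A.2 Tools for the upper bounds

For $1\le s,t\le T$, let $M_{ts}=J_{i(t)i(s)}$ if $t-d<s<t$, and $M_{ts}=0$ otherwise. The matrix $M$ is nonnegative and strictly lower triangular, and its row and column sums are at most $\theta$. Changing one letter at a time shows that
$$
\operatorname{osc}\big(h_t(y)-h_t(y')\big)\le\sum_sM_{ts}\,\mathbf 1[y_s\ne y'_s].\tag{5}
$$
Lemmas 10 and 11 use only these properties of $M$. We ignore ties, which have probability zero.

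**Lemma 9.** *Let $g,g'\in\mathbb R^A$ have softmax distributions $p,p'$, and let $\Delta=\operatorname{osc}(g'-g)$. Let $G$ be a standard Gumbel vector. Let $a^*$ maximize $g+G$, and let $\omega$ be the gap between its two largest entries. Put $V=\log\big(p(a^*)+(1-p(a^*))e^\omega\big)$.*

1. *The letter $a^*$ has law $p$. Given $a^*$, the variable $V$ is standard exponential. Also $V\le\omega$.*
2. *If $g'+G$ has a different maximizer, then $V\le\omega\le\Delta$.*
3. *If $\Delta\le1$, then $\chi^2(p'\|p)\le\Delta^2$.*

*Proof.* The law of $a^*$ is the Gumbel-max identity. The event $\{a^*=a,\ \omega>u\}$ says that $a$ still wins after all other scores are raised by $u$. Hence
$$
\Pr(\omega>u\mid a^*=a)=\frac1{p(a)+(1-p(a))e^u},
$$
which shows that $V$ is exponential. The inequality $V\le\omega$ and part 2 are immediate. For part 3, the ratio $p'/p$ has minimum at most $1$, and its maximum is $e^\Delta$ times its minimum. Its range has length at most $e^\Delta-1\le2\Delta$, so its variance under $p$ is at most $\Delta^2$. ∎

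**Mixing.** Let $Q$ be the law of the exact Gibbs path, in which $y_t$ is drawn from $\operatorname{softmax}h_t(y)$. Couple this chain with a stationary one by sharing the Gumbel vectors. By Lemma 9, an update of coordinate $i$ in states $x,x'$ disagrees with probability at most $\sum_jJ_{ij}\mathbf 1[x_j\ne x_j']$. For $\theta<1$, induction shows that each coordinate disagrees with probability at most $\theta^s$ after $s$ sweeps. Thus
$$
\mathrm{TV}(\text{output under }Q,\ \pi)\le d\theta^S.\tag{6}
$$

**Runs.** A *run of depth $k\ge1$* consists of the iterates $y^0,\dots,y^{k-1}$ of (1), computed without rounding, and a final path
$$
z_t=\arg\max\big(h_t(u^t)+G_t\big).
$$
Here $u^t\in A^{t-1}$ is a function of $G_{<t}$, with $u^t_s\in\{y_s^{k-1},z_s\}$ for all $s<t$. Always choosing $y^{k-1}_s$ gives $z=y^k$. Put
$$
\hat p_t=\operatorname{softmax}h_t(u^t),\qquad p_t=\operatorname{softmax}h_t(z),\qquad\Delta_t=\operatorname{osc}\big(h_t(u^t)-h_t(z)\big).
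$$
All three are functions of $G_{<t}$. Let $V_t$ be the variable of Lemma 9 for the scores $h_t(u^t)$ and the noise $G_t$. Define the *envelopes*
$$
D_1=\{1,\dots,T\},\qquad D_{j+1}=\{t:V_t\le(M\mathbf 1_{D_j})_t\}.
$$
They depend on the run only through $V=(V_1,\dots,V_T)$.

**Lemma 10.** *In a run of depth $k$, we have $\{t:y_t^{k-1}\ne z_t\}\subseteq D_k$. In particular, $\Delta_t\le(M\mathbf 1_{D_k})_t$.*

*Proof.* For $1\le j\le k$, let $E_j$ be the set of $t$ at which $y_t^{j-1},\dots,y_t^{k-1},z_t$ are not all equal. We show that $E_j\subseteq D_j$ by induction. The case $j=1$ is trivial.

If $t\in E_{j+1}$, then $y_t^l\ne z_t$ for some $j\le l\le k-1$. These two letters come from the scores $h_t(y^{l-1})$ and $h_t(u^t)$. Before time $t$, the paths $y^{l-1}$ and $u^t$ agree outside $E_j$. Lemma 9 and (5) give $V_t\le(M\mathbf 1_{E_j})_t\le(M\mathbf 1_{D_j})_t$, so $t\in D_{j+1}$. The bound on $\Delta_t$ follows from (5). ∎

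**Lemma 11.** *Let $\theta\le1/4$, and let $V_1,\dots,V_T$ be independent standard exponentials. For all $k\ge1$ and $\alpha\in[0,1/2]^T$,*
$$
\mathbb E\exp\langle\alpha,\mathbf 1_{D_k}\rangle\le\exp\big((2\theta)^{k-1}\|\alpha\|_1\big).
$$

*Proof.* Put $\alpha^k=\alpha$ and $\alpha^{j-1}=2M^\top\alpha^j$. Each step multiplies the $\ell_1$ and $\ell_\infty$ norms by at most $2\theta\le1/2$. Define
$$
X_t=\sum_{j=2}^k\alpha_t^j\,\mathbf 1[t\in D_j]\in[0,1],\qquad Y_t=2\sum_{j=2}^k\alpha_t^j\,(M\mathbf 1_{D_{j-1}})_t.
$$
Since $M$ is strictly lower triangular, $Y_t$ is a function of $V_{<t}$. Using $\Pr(V_t\le u)\le u$, and $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E[e^{X_t}\mid V_{<t}]\le e^{Y_t}$. Therefore $\mathbb E\exp\sum_t(X_t-Y_t)\le1$.

Now $\sum_tY_t=\sum_{j=2}^k\langle\alpha^{j-1},\mathbf 1_{D_{j-1}}\rangle$, so the exponent telescopes to $\langle\alpha,\mathbf 1_{D_k}\rangle-\|\alpha^1\|_1$. Finally, $\|\alpha^1\|_1\le(2\theta)^{k-1}\|\alpha\|_1$. ∎

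**Steering.** Let $\Gamma_t(\cdot\mid G_{<t},a)$ be the conditional law of $G_t$ given $G_{<t}$ and $z_t=a$. A run can be generated by drawing $z_t\sim\hat p_t$ and then $G_t\sim\Gamma_t(\cdot\mid G_{<t},z_t)$. We call the run *steered* if $z_t$ is instead drawn from some other distribution that depends on the past.

By Lemma 9, $V_t$ is standard exponential given the past and $z_t$. So the $V_t$ remain independent standard exponentials under any steering, and Lemmas 10 and 11 still apply.

**Rounding.** Each client rounds its score contributions, which lie in $[-d,d]$, to the nearest multiple of $\eta/N$. This takes $O(\log(Nd/\eta))$ bits per number, and the total error in a score vector has oscillation at most $\eta$. By Lemma 9, the gap in any one maximization of an unrounded run is at most $\eta$ with probability at most $\eta$. If all gaps exceed $\eta$, rounding changes no letter. So rounding changes a run of depth $k$ with probability at most $kT\eta$.

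### A.3 Proof of Theorem 4

Let $\mu$ be the law of the unrounded path $z=y^r$. Then
$$
\mu(z)=\int\prod_t\hat p_t(z_t)\,\Gamma_t(dG_t\mid G_{<t},z_t),\qquad Q(z)=\prod_tp_t(z_t).\tag{7}
$$
We square the first integral by introducing a second run, marked with primes, that has the same final path. Put
$$
\kappa_t=\sum_a\frac{\hat p_t(a)\,\hat p_t'(a)}{p_t(a)}.
$$
Steer both runs as follows. Given their joint past, draw the common letter $z_t$ from $\hat p_t\hat p_t'/(\kappa_tp_t)$. Then draw $G_t$ and $G'_t$ independently from their respective conditional laws. Write $\tilde{\mathbb E}$ for expectation in this process. By (7),
$$
1+\chi^2(\mu\|Q)=\sum_z\frac{\mu(z)^2}{Q(z)}=\tilde{\mathbb E}\prod_t\kappa_t.
$$
The Cauchy–Schwarz inequality and Lemma 9 give
$$
\kappa_t-1=\sum_ap_t(a)\Big(\frac{\hat p_t(a)}{p_t(a)}-1\Big)\Big(\frac{\hat p'_t(a)}{p_t(a)}-1\Big)\le\Delta_t\Delta_t'.
$$
By Lemma 10, it follows that
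$$
1+\chi^2(\mu\|Q)\le\tilde{\mathbb E}\exp\big\langle M^\top M\mathbf 1_{D'_r},\mathbf 1_{D_r}\big\rangle.
$$

Given the joint past and $z_t$, the variables $V_t,V_t'$ are independent standard exponentials. Hence $D_r$ and $D'_r$ are independent, although the runs share their final path.

Let $\rho=(2\theta)^{r-1}$. The vector $M^\top M\mathbf 1_{D'_r}$ has entries at most $\theta^2$ and sum at most $\theta^2|D'_r|$. Apply Lemma 11 first to $D_r$, conditionally on $D_r'$, and then to $D'_r$:
$$
1+\chi^2(\mu\|Q)\le\tilde{\mathbb E}\exp\big(\rho\theta^2|D_r'|\big)\le\exp\big(\rho^2\theta^2T\big).
$$
Since $\mathrm{KL}\le\log(1+\chi^2)$ and $T=2rd$, Pinsker's inequality gives
$$
\mathrm{TV}(\mu,Q)\le\rho\theta\sqrt{T/2}=\tfrac12\sqrt{rd}\,(2\theta)^r.
$$
By (6), the mixing error is at most $\min(1,d\theta^{2r})\le\sqrt d\,\theta^r\le\frac12\sqrt{rd}\,(2\theta)^r$. Rounding with $\eta=\delta/(rT)$ adds at most $\delta$. In each round, a client receives $T$ letters and sends $Tq$ numbers, which gives the stated cost. ∎

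### A.4 Proof of Theorem 6

**The protocol.** Put $T=Sd$ and
$$
\vartheta=2\theta,\qquad k=r-1,\qquad\rho=(2\vartheta)^{k-1},\qquad L=\lceil2\log T\rceil,\qquad\delta=\varepsilon/4,
$$
$$
\Lambda=2T(4\theta)^{2r-2}+1,\qquad w=e^{(\Lambda+1)/\delta},\qquad K=\lceil2w\log(1/\delta)\rceil.
$$
With its first message, client $n$ sends $J(f_n)$, with entries rounded up to multiples of $\theta/(Nd)$. The server builds $M$ from the sum of these matrices. This $M$ has all the properties listed in Appendix A.2, with $\vartheta\le1/4$ in place of $\theta$. Define the influential steps
$$
I_t=\{s:M_{ts}>\vartheta\rho\},\qquad\text{so that }|I_t|\le1/\rho.
$$
The server runs $K$ independent copies of the following procedure in parallel.

1. In rounds $1,\dots,r-2$, it computes $y^1,\dots,y^{k-1}$ by (1).
2. In round $r-1$, it obtains $h_t(u)$ for every $t$ and every $u$ that differs from $y^{k-1}$ in at most $L$ of the positions on which $h_t$ depends. These are at most $T(dq)^L$ vectors.
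3. It builds $z$ one letter at a time, without communication. If $y^{k-1}$ and $z$ disagree in at most $L$ positions of $I_t$, it forms $u^t$ from $y^{k-1}$ by substituting the letters of $z$ at those positions. Otherwise it takes $u^t=y^{k-1}_{<t}$. This defines a run of depth $k$.
4. In round $r$, it obtains all $h_t(z)$ and computes $W=\prod_tp_t(z_t)/\hat p_t(z_t)$. It accepts the copy with probability $\min(1,W/w)$.

The server returns the output of the first accepted path, or an arbitrary state if there is none. We first analyze the protocol without rounding the scores.

**The weights.** Let $P$ be the law of one run, and let $P^*=W\cdot P$. Then $P^*$ is the law of the run steered by $z_t\sim p_t$, so $z\sim Q$ under $P^*$. By Lemma 9 and $\mathrm{KL}\le\chi^2$,
$$
\mathbb E^*\log W=\sum_t\mathbb E^*\,\mathrm{KL}(p_t\|\hat p_t)\le\sum_t\mathbb E^*\Delta_t^2.
$$
Put $\xi_t=(2\vartheta\rho)^{-1}\sum_{s\notin I_t}M_{ts}\mathbf 1[s\in D_k]$. Lemma 10, inequality (5) and the choice of $u^t$ give
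$$
\Delta_t^2\le(2\vartheta\rho)^2\xi_t^2+\mathbf 1\big[|D_k\cap I_t|>L\big].
$$
Both $\xi_t$ and $|D_k\cap I_t|/2$ have the form $\langle\alpha,\mathbf 1_{D_k}\rangle$, with $\alpha\in[0,1/2]^T$ and $\|\alpha\|_1\le1/(2\rho)$. By Lemma 11, the exponential of each has mean at most $e^{1/2}$ under $P^*$. Hence
$$
\mathbb E^*\xi_t^2\le2(e^{1/2}-1)\le2,\qquad P^*\big(|D_k\cap I_t|>L\big)\le e^{-L/2}\le1/T.
$$
Since $2\vartheta\rho=(4\theta)^{r-1}$, we conclude that $\mathbb E^*\log W\le\Lambda$. The negative part of $\log W$ has mean at most $\mathbb E^*[1/W]=1$. Markov's inequality, applied to the positive part, gives $P^*(W>w)\le\delta$.

**Error.** The measure $\min(W,w)\cdot P$ is dominated by $P^*$ and has mass at least $1-\delta$. The law of an accepted run is its normalization, which is therefore within $\delta$ of $P^*$. Each copy is accepted with probability at least $1/(2w)$, so all copies are rejected with probability at most $\delta$. The mixing error is at most $\delta$ by (6).

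Now round the scores with $\eta=\delta/(K(r+1)T)$. In each copy, rounding changes some letter with probability at most $(r-1)T\eta$. If it changes none, it changes $\log W$, and hence the acceptance probability, by at most $2T\eta$. So rounding adds at most $\delta$, and the total error is at most $4\delta=\varepsilon$.

**Cost.** Each client exchanges
$$
O\big(KrTq(dq)^L\log(Nd/\eta)+d^2\log(Nd)\big)
$$
bits. Taking logarithms proves the theorem. ∎

### A.5 Proofs of Theorem 1 and the corollaries

*Theorem 1.* If $c_1$ is small enough, Theorem 4 with $\delta=\varepsilon/4$ gives the first implication.

For the second, choose $c_2\ge1$ so that $6\exp(-c^rc_2)\le(1-\varepsilon)/2$. The hypothesis gives $\theta^{2r-2}d\ge d^{1/r}$, and Theorem 2 gives $\log B_r^\star\ge2c^r\theta^{2r-2}d-O(1)$.

For $r\ge2$, Theorem 6 gives the matching upper bound. Indeed, $\theta\le d^{-\gamma}$ makes $S$ bounded, and $\log^2d=o(d^{1/r})$. For $r=1$, each client sends its whole log-reward, up to an additive constant, to precision $\varepsilon/N$. This costs $O(2^d\log d)$ bits, and Lemma 9 applied with alphabet $\mathcal X$ bounds the error by $\varepsilon$. ∎

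*Corollary 3.* Use the instances of Appendix A.1 with $r=1$. The distribution $\pi_1$ is factorized, and Lemma 8 covers $\pi$.

For $\pi_2$, let $\mathcal A$ be the event that some word of $\mathcal C_1$ is active. Under the uniform law, $O_1(v,x)$ is an average of $\ell_1$ independent centered variables in $[-1,1]$. So $\mathcal A$ has uniform probability at most $2e^{\ell_1/8}e^{-9\ell_1/32}$. Since $|F_1|\le2\lambda\beta\ell_1\le\ell_1/16$, we get $\pi_2(\mathcal A)\le2e^{-\ell_1/32}$. Outside $\mathcal A$ we have $F_1=0$, so $\pi_2$ is within $2e^{-\ell_1/32}$ of uniform.

The bound of Theorem 2 was proved on this finite family of instances. With (2), it gives the claim for $c_\theta=c\theta^2/4$. In two rounds, by contrast, the server can learn $v_1$ and then $v_2$ with $O(d)$ bits, and sample from $\nu$. ∎

*Corollary 5.* If $c^r\theta^{2r}d\ge\log^2d$, then by Theorem 2 the error of any protocol with polynomial cost tends to one. This gives the lower bound with $C=c^{-1/2}$. For the upper bound, apply Theorem 4 with the least $r$ such that $\sqrt{rd}\,(2\theta)^r\le\varepsilon/2$. ∎

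## Appendix B. Additional theoretical results

**Rewards with short descriptions.** The lower bound does not require exponentially large inputs. Let $K$ be an integer with $8\le K\le\exp(c^r\theta^{2r}d)$, and keep only $K$ words in each code. The log-rewards are then sums of at most $rK+1$ explicit terms, described by $O(Kd)$ bits. Lemmas 7 and 8 give error at least
$$
1-5e^{-2\ell_{r+1}}-1/K-r\sqrt{B/K}.
$$
Error $1/2$ therefore requires $B\ge K/(16r^2)$. On these instances, no protocol saves more than a factor $O(r^2d)$ over sending the rewards themselves.

**Larger alphabets.** Theorem 1 holds for every fixed alphabet. The upper bounds already cover this case. For the lower bound, take a surjection $\tau:A\to\{\pm1\}$ and compose each log-reward with $\tau$ letter by letter. Then add $-\sum_i\log|\tau^{-1}(\tau(x_i))|$ to $f_1$. The interaction matrices are unchanged, and one letter changes $f_n$ by at most $3+\log q\le d$ for large $d$. The image of the new target under $\tau$ is the binary target.

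**Parallel reward evaluations.** Consider a centralized sampler that evaluates $f$ exactly, in $r$ batches of at most $P$ points. For the instances of Appendix A.1, a value $f(x)$ is determined by $v_1$ and at most one entry of each table, which take at most $d$ bits in total. So Theorem 2 applies with $B=rPd$. Conversely, the Picard–Gibbs protocol uses $O(rdq)$ evaluations per batch. The threshold $\theta^{2r}d\asymp1$ for fixed $r$, and the round bounds of Corollary 5, thus also hold for samplers with polynomial batch size.

## Appendix C. Related work

**Distributed Bayesian inference.** The one-round scheme and the problem studied here come from Neiswanger et al. (2014) and, for discrete spaces, da Silva et al. (2024). De Souza et al. (2022) document failures of existing combination rules. Jordan et al. (2019) observe that transmitting local posterior draws can be exponentially expensive, and design interactive methods for regular parametric models. Communication lower bounds are known for estimation (Duchi et al., 2014) and convex optimization (Arjevani and Shamir, 2015). We know of no earlier matching tradeoff between rounds and bits for sampling from a product of weakly interacting discrete rewards.

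**Parallel sampling.** Iteration (1) is a systematic-scan version of the algorithm of Liu and Yin (2022). They simulate single-site dynamics faithfully, in logarithmic depth for rapidly mixing chains under Dobrushin-type conditions. The order $\log d$ of the upper bound in Corollary 5 is thus due to them. The new part of Theorem 4 is the $\sqrt d$ error bound, without which the number of rounds would not match Theorem 2.

Related fixed-point methods exist for autoregressive models (Wiggers and Hoogeboom, 2020), Langevin dynamics (Anari et al., 2024a) and discrete diffusions (Yao et al., 2026). Daliri et al. (2024) study coupling through shared Gumbel noise. The idea of bounding a $\chi^2$ divergence by the overlap of two independent random sets comes from Miller and Peres (2012) and from information percolation (Lubetzky and Sly, 2016). The principle that the number of proposals should be exponential in a KL divergence is developed by Chatterjee and Diaconis (2018).

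**Lower bounds on rounds.** The closest lower bound is that of Dogariu (2026), for oracle queries to a strongly log-concave density. It shows that polynomial batches need $\Omega(\log d)$ rounds, and that a small multiple of $\log d$ rounds needs stretched-exponential batches. That construction, like ours, chains smooth gates at geometrically decreasing scales, in the spirit of Carmon et al. (2020). Dogariu also obtains a tight tradeoff for Gaussians, using a final rejection step, and leaves open whether the stretched-exponential bound can be attained.

Theorem 1 resolves a discrete, weakly interacting counterpart of that question; we make no claim about the log-concave case. Query lower bounds, including those of Anari et al. (2024b) and Kou and Wang (2026), do not by themselves bound communication, because a client can inspect and summarize its entire input.
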